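# Larger convergence balls for the two-step secant method in Hilbert spaces and on the real line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George proved that the two-step secant method converges from a ball of radius at most $1/(\alpha+\beta+b)$, where $\alpha,\beta,b$ are Lipschitz-type constants of the divided difference. We assume their conditions on a larger ball, of radius $R$, and let the iterates move inside it. In Hilbert spaces the radius of convergence can then be strictly increased for all $\alpha\ge0$, $\beta,b>0$ and every divided difference. This fails in general Banach spaces. For the mean value divided difference in Hilbert spaces, we find the optimal radius in terms of $b$ and $R$ when $1/(3b)<R\le 1/(2b)$. For scalar equations with $R\ge1/b$, the optimal radius is $\gamma/b$, where $\gamma\in[0.388,0.389]$ is determined by an explicit recurrence. For a Lipschitz derivative, both optimal radii exceed the optimal radius of Newton's method.

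**AMS subject classifications:** 65J15, 65H05, 65H10, 47J25

**Key words:** two-step secant method, local convergence, optimal radius of convergence, divided differences, Hilbert space

## 1. Introduction

Many models in the applied sciences lead to an equation
$$F(x)=0,$$
where $X,Y$ are real Banach spaces, $D\subseteq X$ is open and convex, and $F:D\to Y$. A solution $x^*$ must usually be approximated by iteration, so one wants to know how far from $x^*$ the iteration may start.

We study the two-step secant method (TSSM), given for $n=0,1,2,\dots$ by
$$x_{n+1}=x_n-[x_n,y_n;F]^{-1}F(x_n),\qquad y_{n+1}=x_{n+1}-[x_{n+1},y_n;F]^{-1}F(x_{n+1}).\tag{1}$$
Here $[\cdot,\cdot;F]:D\times D\to L(X,Y)$ is a divided difference of order one. That is, $[x,y;F](x-y)=F(x)-F(y)$ and $[x,x;F]=F'(x)$.

Under conditions with constants $\alpha,\beta,b$, recalled in Section 2, Argyros and George [1, Theorem 1] obtained a radius of convergence $\rho^*\le\rho_1=1/(\alpha+\beta+b)$. Convergence balls for the secant method were also found by Ren and Wu [5] and enlarged by Argyros and Ren [2]. See [3] for non-differentiable operators and [7] for a recent scalar analysis. In the classical case $F'(x^*)^{-1}F'$ is $L$-Lipschitz, $\alpha=\beta=b=L/2$, and $\rho_1=2/(3L)$. This is also the radius of Rheinboldt [6] and of Traub and Woźniakowski [8] for Newton's method, where it is optimal. We know of no larger radius for the secant method under this hypothesis alone.

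The proof in [1] requires every substep to reduce the error. We allow the error to grow, and show that a bad substep restricts the following ones. Suppose that the conditions hold on a ball of radius $R>\rho_1$. Theorem 1 shows that in Hilbert spaces $\rho_1$ is never optimal, for any $\alpha\geq0$, $\beta,b>0$ and any divided difference. For the mean value divided difference we obtain explicit radii, which in the classical case are as follows.

| Space | Radius $R$ of the hypotheses | Radius of convergence | Optimal for this $R$ |
|---|---|---|---|
| Hilbert (Theorem 2) | $1/L$ | $(\sqrt3-1)/L\approx0.732/L$ | yes |
| Banach (Theorem 3) | $\ge 0.7/L$ | $0.669/L$ | not claimed |
| $\mathbb R$ (Theorem 4) | $\ge2/L$ | $2\gamma/L\ge0.776/L$ | yes |

The price is that the iterates may leave the starting ball for a while. Estimates over two consecutive steps were also used by Quartz, Liu and De Sterck [4] for Anderson acceleration of contractions, which with memory one is the secant method on the line. Their hypothesis bounds the slopes, and their conclusion is global. The sign pattern $+,+,-,-$ of our extremal scalar sequence is that of the secant four-cycles discussed there.

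Section 2 treats arbitrary divided differences, Section 3 the mean value divided difference, and Section 4 scalar equations. Section 5 contains examples, including one in which $\rho_1$ cannot be increased.

## 2. Local convergence I

Let $\alpha\ge0$, $\beta>0$, $b>0$ and $R\in(0,\infty]$. Define
$$\rho_1=\frac1{\alpha+\beta+b},\qquad \Phi(s,t)=\frac{bst}{1-\alpha s-\beta t}\quad(s,t\ge0,\ \alpha s+\beta t<1).$$
The function $\Phi$ is nondecreasing in each variable, and $\Phi(\rho_1,\rho_1)=\rho_1$. Write $U(z,\lambda)$ for the open ball with center $z$ and radius $\lambda$. We use the hypotheses (H):

($h_1$) $F$ is continuously Fréchet differentiable, $[\cdot,\cdot;F]$ is a divided difference of order one, $F(x^*)=0$, $F'(x^*)^{-1}\in L(Y,X)$, and $U(x^*,R)\subseteq D$.

($h_2$) For $x,y\in U(x^*,R)$,
$$\|F'(x^*)^{-1}([x,y;F]-F'(x^*))\|\le\alpha\|x-x^*\|+\beta\|y-x^*\|.$$

($h_3$) For $x,y\in U(x^*,R)$,
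$$\|F'(x^*)^{-1}([x,y;F]-[x,x^*;F])\|\le b\|y-x^*\|.$$

The hypotheses of [1, Theorem 1] imply (H) whenever $R\le1/(\alpha+\beta)$ and $U(x^*,R)\subseteq D$.

We call a radius $r$ *admissible* if, for all $x_0,y_0\in U(x^*,r)$, the sequences (1) are well defined, remain in $U(x^*,R)$ and converge to $x^*$.

In the lemmas and proofs we replace $F$ by $x\mapsto\lambda^{-1}F'(x^*)^{-1}F(x^*+\lambda x)$ for a convenient $\lambda>0$. Then $Y=X$, $x^*=0$ and $F'(0)=I$. The constants are multiplied by $\lambda$ and the radii are divided by $\lambda$. We abbreviate $[x,y]=[x,y;F]$ and $S(x,y)=x-[x,y]^{-1}F(x)$, and we list $x_0,y_0,x_1,y_1,\dots$ as $u_0,u_1,u_2,u_3,\dots$. Thus $u_{k+1}$ is $S(u_{k-1},u_k)$ or $S(u_k,u_{k-1})$.

The first lemma is the one-step analysis of [1].

**Lemma 1.** *Suppose that (H) holds, $x,y\in U(0,R)$ and $\alpha\|x\|+\beta\|y\|<1$. Then $z=S(x,y)$ exists and*
$$[x,y]z=([x,y]-[x,0])x,\qquad F(y)=[x,y](y-z),\qquad\|z\|\le\Phi(\|x\|,\|y\|).\tag{2}$$
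*If two consecutive terms of $\{u_k\}$ have norm at most $a<\min\{\rho_1,R\}$, then all later terms exist, have norm at most $a$, and tend to $0$.*

**Proof.** By ($h_2$) and the Banach lemma, $\|[x,y]^{-1}\|\le(1-\alpha\|x\|-\beta\|y\|)^{-1}$. The identities follow from $F(x)=[x,0]x$ and $F(x)-F(y)=[x,y](x-y)$. The first identity and ($h_3$) give the bound. Finally, for $s,t\le a$ we have $\Phi(s,t)\le\theta\min\{s,t\}$, where $\theta=ba/(1-(\alpha+\beta)a)<1$. □

**Theorem 1.** *Let $\alpha\ge0$, $\beta,b>0$ and $R>\rho_1$. There is $r>\rho_1$, depending only on $\alpha,\beta,b,R$, which is admissible whenever $X$ is a Hilbert space and (H) holds.*

**Proof.** Scale so that $\alpha+\beta+b=1$, and put $\kappa=\alpha+\beta$. Suppose that the statement is false. Then for every large $j$ there are a problem satisfying (H) in a Hilbert space and starting points of norm less than $1+1/j$ for which the conclusion fails. We suppress the index $j$, and take all limits as $j\to\infty$.

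Since $\Phi(1,1)=1$ and $R>1$, Lemma 1 shows that $u_0,\dots,u_5$ exist for large $j$, lie in $U(0,R)$, and have norm at most $1+o(1)$. Moreover,
$$\|u_{k+1}\|\le(1+o(1))\|u_k\|\|u_{k-1}\|,\qquad1\le k\le4.$$
Suppose that $\|u_k\|\le c<1$ along a subsequence, for some $k\in\{2,3,4\}$. Then $\|u_{k+1}\|\le c+o(1)$, and Lemma 1 gives convergence inside $U(0,R)$, contrary to our choice. Hence $\|x_1\|$, $\|y_1\|$ and $\|x_2\|$ tend to $1$.

The substeps $y_1=S(x_1,y_0)$ and $x_2=S(x_1,y_1)$ have the same first argument. Let $(y,z)$ be either $(y_0,y_1)$ or $(y_1,x_2)$, and set
$$P=[x_1,0]-I,\qquad E=[x_1,y]-I,\qquad Q=E-P.$$
Then $\|P\|\le\alpha+o(1)$, $\|E\|\le\kappa+o(1)$ and $\|Q\|\le b+o(1)$. By (2), $z=Qx_1-Ez$, so
$$\|z\|^2=\langle Q^*z,x_1\rangle+\langle-E^*z,z\rangle.$$
The left side tends to $1=b+\kappa$. The terms on the right are at most $b+o(1)$ and $\kappa+o(1)$, so they tend to $b$ and $\kappa$. Expanding the squared norms now gives $\|Q^*z-bx_1\|\to0$ and $\|E^*z+\kappa z\|\to0$. Therefore
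$$\|P^*z+\kappa z+bx_1\|\to0\qquad\text{for }z=y_1\text{ and for }z=x_2.$$
Subtracting the two relations, we get $\kappa\|y_1-x_2\|\le\alpha\|y_1-x_2\|+o(1)$. As $\beta>0$, this means that $\|y_1-x_2\|\to0$. By (2), $F(y_1)=[x_1,y_1](y_1-x_2)$ tends to $0$ in norm. But
$$\|F(y_1)\|=\|[y_1,0]y_1\|\ge(1-\alpha\|y_1\|)\|y_1\|\to1-\alpha>0,$$
a contradiction. □

**Remark 1.** The proof gives no explicit value of $r$. Example 1 shows that the theorem is false in general Banach spaces.

## 3. Local convergence II

For $1/(3b)<R\le1/(2b)$, define
$$r(R)=\sqrt{R^2+R/b}-R,$$
the positive solution of $br^2=R(1-2br)$. It satisfies $1/(3b)<r(R)<R$ and increases to $r_0/b$ at $R=1/(2b)$, where
$$r_0=\frac{\sqrt3-1}2=0.366025\ldots$$
We use the hypotheses (A):

($a_1$) Conditions ($h_1$) and ($h_3$) hold.

($a_2$) $[x,y;F]=\int_0^1F'(\tau x+(1-\tau)y)\,d\tau$.

This divided difference is symmetric, so $S(x,y)=S(y,x)$ by (2). It also satisfies
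$$[x,y]=\tfrac12([p,x]+[p,y]),\qquad p=\tfrac12(x+y).\tag{3}$$
Symmetry and ($h_3$) give $\|[x,0]-I\|\le b\|x\|$. Hence ($h_2$) holds with $\alpha=\beta=b$, and from now on $\Phi$ and $\rho_1$ in the proofs refer to these values. If
$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|\qquad\text{on }U(x^*,R),\tag{4}$$
then ($a_2$) implies ($h_3$) with $b=L/2$.

The next lemma shows that a substep from two well separated points is much better than (2) predicts.

**Lemma 2.** *Let $X$ be a Hilbert space, and let (A) hold with $b=1$ and $R\le1/2$. Suppose that $x,y\in U(0,R)$, $s=\|x\|$, $t=\|y\|\le r_0$, and $\|x-y\|\ge s(1+2t)$. Then*
$$\|S(x,y)\|\le0.9975\,m,\qquad m=\min\Big\{\frac13,\frac{1-s}2\Big\}.$$

**Proof.** The point $z=S(x,y)$ exists because $s+t<1$. Put $\zeta=\|z\|$. We may assume that $s>0$.

*Step 1: a scalar inequality.* Insert (3) and $F(x)=F(p)+\frac12[p,x](x-y)$ into $F(x)+[x,y](z-x)=0$. This gives
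$$2F(p)+[p,x](z-y)+[p,y](z-x)=0.$$
Since $F(p)=[p,0]p$, it follows that
$$2[p,0]z=-([p,x]-[p,0])(z-y)-([p,y]-[p,0])(z-x).$$
Hence, by ($h_3$),
$$(2-\|x+y\|)\zeta\le s\|z-y\|+t\|z-x\|.\tag{5}$$
By the Cauchy–Schwarz inequality, the square of the right side is at most
$$(s+t)\big(s\|z-y\|^2+t\|z-x\|^2\big)\le(s+t)^2(\zeta^2+st)+2(s+t)\zeta\|sy+tx\|.$$
For fixed $s$, define
$$\Delta(t)=(s+t)^2-s^2(1+2t)^2=t(1-2s)(2s+t+2st),\qquad\sigma(t)=\sqrt{(s-t)^2+\Delta(t)}.$$
The separation hypothesis says that $2st+2\langle x,y\rangle\le\Delta(t)$. Thus $\|x+y\|\le\sigma(t)$ and $\|sy+tx\|^2\le st\Delta(t)$. Now (5) yields
$$2\zeta\le H(t,\zeta):=\sigma(t)\zeta+\sqrt{a^2\zeta^2+aC},\tag{6}$$
where $a=s+t$ and $C=st(s+t)+2\zeta\sqrt{st\Delta(t)}$.

In the variable $\zeta>0$, the function $H$ increases and $H/\zeta$ does not increase. So it suffices to prove
$$H(t,m)\le1.995\,m.\tag{7}$$
Indeed, (6) and (7) exclude $\zeta\ge m$, and then give $2\zeta\le H(t,m)\le1.995\,m$.

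*Step 2: reduction to $t=r_0$.* Since $0<s<1/2$, we have $\sigma>0$ and
$$\sigma\sigma'=2t-2s^2-4s^2t\ge t-s\ge-\sigma,$$
so $\sigma'\ge-1$. Also, $C$ is nondecreasing in $t$, and
$$\frac{\partial}{\partial a}\sqrt{a^2\zeta^2+aC}=\frac{2a\zeta^2+C}{2\sqrt{a^2\zeta^2+aC}}\ge\zeta.$$
Hence $H$ is nondecreasing in $t$.

Write $\sigma=\sigma(r_0)$. Since $(1+2r_0)^2=3$, we have $\sigma^2+s^2=2r_0^2$. Using $2\sqrt{sr_0}\le s+r_0$ and $\Delta(r_0)\le\sigma^2$, we obtain
$$\frac{H(t,m)}m\le\sigma+(s+r_0)\sqrt{1+\frac\sigma m+\frac{sr_0}{m^2}}.\tag{8}$$

*Step 3: proof of (7).* If $s\le1/3$, then $m=1/3$, $\sigma<0.52$, $s+r_0<0.7$ and $9sr_0<1.1$. The right side of (8) is then less than $0.52+0.7\sqrt{3.66}<1.86$.

Let $1/3\le s\le1/2$, and put $v=1/m=2/(1-s)\in[3,4]$. The Cauchy–Schwarz inequality gives $\sigma+2.5s\le\sqrt{14.5}\,r_0<1.4$. So the expression under the root in (8) is at most
$$W=6-(1.1+2r_0)v+r_0v^2.$$
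We claim that
$$\frac{W+2.13^2}{4.26}\le\frac{0.595+2.5s}{s+r_0}.\tag{9}$$
The left side is convex in $s$, because $W$ is convex and increasing in $v\in[3,4]$, and $v$ is convex in $s$. The right side is concave, because $2.5r_0>0.595$. It is therefore enough to check the endpoints:

- At $s=1/3$ we have $W=2.7+3r_0$. The left side is below $1.96$ and the right side is above $2.04$.
- At $s=1/2$ we have $W=1.6+8r_0$. The left side is below $2.128$ and the right side is above $2.13$.

This proves (9). Its left side is at least $\sqrt W$, so the right side of (8) is at most $(1.4-2.5s)+(0.595+2.5s)=1.995$. □

**Theorem 2.** *Let $X$ be a Hilbert space, and let (A) hold with $1/(3b)<R\le1/(2b)$. Then $r(R)$ is admissible. For $x_0,y_0\in U(x^*,r(R))$ and $n\ge1$,*
$$\|y_n-x^*\|<\frac1{3b},\qquad\|x_{n+1}-x^*\|\le0.996\,\|x_n-x^*\|.\tag{10}$$
*In every Hilbert space $X\ne\{0\}$ there is an operator satisfying (A), and (4) with $L=2b$, for which no larger radius is admissible.*

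**Proof.** Scale so that $b=1$. We show by induction that
$$x_n,y_n\in U(0,R),\qquad\|y_n\|\le r_0,\qquad\Phi(\|x_n\|,\|y_n\|)<R.\tag{11}$$
For $n=0$, this follows from $\Phi(r(R),r(R))=R$.

Assume (11), and put $w=\|x_n\|$, $t=\|y_n\|$ and $s=\|x_{n+1}\|$. Lemma 1 gives $s<R$. Since $x_{n+1}=S(y_n,x_n)$, the first identity in (2) can be rearranged as
$$[y_n,0]x_{n+1}=([y_n,x_n]-[y_n,0])(y_n-x_{n+1}).\tag{12}$$
Thus $(1-t)s\le w\|x_{n+1}-y_n\|$. On the other hand, $\Phi(w,t)\le1/2$ is equivalent to $w(1+2t)\le1-t$. Consequently,
$$\|x_{n+1}-y_n\|\ge s(1+2t).$$
By Lemma 2, $\zeta=\|y_{n+1}\|$ satisfies $\zeta<1/3$ and $\zeta\le0.49875(1-s)$. Hence
$$\Phi(s,\zeta)=\frac{s\zeta}{1-s-\zeta}\le\frac{0.49875}{0.50125}\,s\le0.996\,s.$$
This proves (11) for $n+1$, and also (10). In particular, $\|x_n\|$ and $\|y_n\|$ are eventually both below $1/3$, and Lemma 1 gives convergence.

For optimality, take a unit vector $e$ and $F(x)=x-\langle x,e\rangle^2e$ on $D=U(0,R)$. If $x_0=y_0=te$ with $r(R)<t<R$, then $x_1=-t^2e/(1-2t)$ lies outside $D$. □

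Under (4), a small gain remains in every Banach space.

**Theorem 3.** *Let $X$ be a Banach space. If ($h_1$), ($a_2$) and (4) hold with $R\ge0.7/L$, then $0.669/L$ is admissible.*

**Proof.** Scale so that $L=2$, and put $a=0.346<R$. The starting points have norm below $0.3345$, so (2) gives $\|u_2\|<0.3381$ and $\|u_3\|<a$.

Let $w,y,x,z$ be four consecutive terms of $\{u_k\}$, all of norm at most $a$. Set $G=F'-I$, $E=[x,y]-I$, $P_x=[x,0]-I$ and $P_y=[y,0]-I$. As in (12) and (2),
$$x=([y,w]-[y,0])(y-x)-P_yx,\qquad z=(E-P_x)x-Ez.$$
Furthermore,
$$E-P_x-P_y=\int_0^1\big(G(\tau x+(1-\tau)y)-G(\tau x)-G((1-\tau)y)\big)\,d\tau.$$
By (4) and $G(0)=0$, the integrand has norm at most $4a\min\{\tau,1-\tau\}$. Thus $\|E-P_x-P_y\|\le a$. Adding the formulas for $x$ and $z$, we get
$$\|x+z\|\le2a^2+a^2+2a^2=5a^2.$$
By (3) and ($h_2$), $\|[x,z]-I\|\le a+2.5a^2$. The first identity in (2) now gives
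$$\|S(x,z)\|\le\frac{a\|z\|}{1-a-2.5a^2}\le0.98\|z\|.$$
Induction completes the proof. □

## 4. Local convergence III

We now take $X=Y=\mathbb R$, where ($a_2$) holds automatically. Let $f(t)=t-t|t|$ and $\delta=0.39$. For $r\in(0,\delta]$, define
$$A_0=C_0=r,\qquad A_{n+1}=\frac{A_nC_n}{1-A_n-C_n},\qquad C_{n+1}=\frac{A_{n+1}C_n(A_{n+1}-C_n)}{f(A_{n+1})+f(C_n)}.\tag{13}$$
Call $r$ *good* if there is $N\ge1$ such that
$$\delta<A_n<1\ \text{ and }\ A_n+C_n<1\quad(1\le n<N),\qquad A_N\le\delta.\tag{14}$$
Let $\gamma$ be the supremum of the good numbers.

As long as the first two conditions in (14) hold, we have
$$0<C_n\le\delta.\tag{15}$$
Indeed, if $0<C_{n-1}\le\delta<A_n<1$, then $C_n>0$. If $A_n\ge0.61$, then $C_n<1-A_n\le\delta$. Otherwise $C_n\le A_n^2/(4(1-A_n))<\delta$.

**Theorem 4.** *Let $X=Y=\mathbb R$, and let ($h_1$) and ($h_3$) hold with $1/b\le R\le\infty$. Then $\gamma/b$ is admissible. For $F(x)=x-bx|x|$ and $x^*=0$, which satisfy (4) with $L=2b$, no larger radius is admissible for any such $R$. Moreover, $0.388\le\gamma\le0.389$.*

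**Proof.** Scale so that $b=1$, and put $g(x)=[x,0]$, so that $F(x)=xg(x)$ and $g(0)=1$. For $x\ne y$,
$$[x,y]-g(x)=y\,\frac{g(x)-g(y)}{x-y}.$$
By ($h_3$), $g$ is $1$-Lipschitz. In particular, $0<1-|x|\le g(x)\le1+|x|$ on $(-1,1)$.

Call an ordered pair of consecutive iterates *safe* if the sequence continuing it is well defined, stays in $(-1,1)$ and tends to $0$. A pair in $(-1,1)$ containing $0$ is safe. By Lemma 1, so is a pair with both moduli below $1/3$. Since $\Phi(\delta,0.2)<0.2$, we also have:

(i) A pair $(u,u')$ with $|u|\le\delta$ and $|u'|\le0.2$ is safe.

For $p,q\in(0,1)$, the number $[p,-q]$ is positive, and
$$S(p,-q)=\frac{pq\,(g(-q)-g(p))}{p\,g(p)+q\,g(-q)}\in(-q,p),\qquad S(p,-q)\le\frac{pq}{1-p+q}.\tag{16}$$
The inequality holds because the quotient increases with $g(-q)$ and decreases with $g(p)$. The bound increases with $p$ and $q$. Applying it also to $-F(-x)$, we get $|S(p,-q)|\le\delta^2<0.2$ for $p,q\le\delta$. Thus (i) gives:

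(ii) A pair with opposite signs and both moduli at most $\delta$ is safe.

*Step 1: if $r$ is good, then every pair in $[-r,r]$ is safe.* By (ii), only pairs of equal sign need attention. We prove, by downward induction on $n=N-1,\dots,0$, that such a pair is safe if its moduli $a,c$, in this order, satisfy $a\le A_n$ and $c\le C_n$. By symmetry, we may take the pair to be $(a,c)$.

Write $[c,a]=g(c)+a\eta$, where $|\eta|\le1$ by ($h_3$). This number is positive because $a+c<1$. The next iterate is
$$z=\frac{ac\eta}{g(c)+a\eta}.$$
If $\eta\ge0$, then $0\le z\le ac/(1-c+a)\le c/2$, and (i) applies by (15).

If $\eta<0$, then $z=-p$ with $0<p\le\Phi(a,c)\le A_{n+1}$, and
$$g(c)=\frac{a|\eta|(c+p)}p\le\frac{A_n(c+p)}p.\tag{17}$$
If $p\le\delta$, then (ii) applies. This always happens for $n=N-1$. So assume that $p>\delta$. Then $n+1<N$ and $p<1$. Let $w=S(c,-p)$ be the next iterate.

Suppose first that $w\ge0$. By (16), $g(-p)\ge g(c)$ and $w\le c/(2-c)<1/4$. The Lipschitz property gives $g(w)-g(-p)\le c-w$. By (16) again, the following iterate $v=S(w,-p)$ satisfies
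$$v\le w,\qquad -v\le\frac{w(c-w)}{g(-p)}\le\frac{c^2}{4(1-c)}<\frac14.$$
Thus $(w,v)$ is safe.

Suppose now that $w<0$. By (16),
$$|w|=\frac{p-c\lambda}{1+\lambda},\qquad\lambda=\frac{p\,g(-p)}{c\,g(c)}.$$
Define
$$\Lambda(p,q)=\frac{p^2(1-p)}{A_n\,q(p+q)},\qquad K(p,q)=\frac{p-q\Lambda(p,q)}{1+\Lambda(p,q)}.$$
By (17), $\lambda\ge\Lambda(p,c)$, so $0<|w|\le K(p,c)$.

In the region $0<q\le\delta<p<1$, the function $K$ increases in each variable wherever it is positive. For $q$, this holds because $\Lambda$ and $q\Lambda$ decrease. For $p$, we compute
$$(1+\Lambda)^2\frac{\partial K}{\partial p}=1-\Lambda\Big(\frac{2q}p-\frac{p+q}{1-p}\Big)\ge1-\frac{q\Lambda}p>0.$$
Here we used $(p+q)/(1-p)\ge2q/(1-p)\ge q/p$, and then $K>0$. Therefore
$$|w|\le K(A_{n+1},C_n).$$
By (13), $A_n(C_n+A_{n+1})/A_{n+1}=1-C_n$. Hence $\Lambda(A_{n+1},C_n)=f(A_{n+1})/f(C_n)$ and $K(A_{n+1},C_n)=C_{n+1}$. So the pair $(-p,w)$ has equal signs and moduli at most $A_{n+1}$ and $C_{n+1}$. It is safe by the induction hypothesis.

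*Step 2: if $r\in(0,\delta]$ and $(r,r)$ is safe for $F=f$, then $r$ is good.* Suppose that $(u_{2n},u_{2n+1})=(-1)^n(A_n,C_n)$ with $A_n,C_n\in(0,1)$, as is the case for $n=0$. The divided difference at this pair is $1-A_n-C_n$, which cannot vanish. If it were negative, the next iterate would have modulus $A_nC_n/(A_n+C_n-1)>1$. Hence $A_n+C_n<1$ and $u_{2n+2}=(-1)^{n+1}A_{n+1}$, with $A_{n+1}<1$.

If $A_{n+1}>\delta$, then (15) and (16) give $u_{2n+3}=(-1)^{n+1}C_{n+1}$ with $C_{n+1}\in(0,1)$, and the argument repeats. Since $u_k\to0$, it must end with some $A_N\le\delta$.

*Step 3: conclusion.* By Steps 1 and 2, every positive number below a good number is good. Table 1 in Section 5 shows that $0.388$ is good and $0.389$ is not. So $0.388\le\gamma\le0.389$, and $\gamma$ is admissible by Step 1.

Finally, suppose that some $\hat r\in(\gamma,\delta]$ is admissible for $f$, with $1\le R\le\infty$. Start from $x_0=y_0=t\in[0,\hat r)$. Each $u_k$ is continuous in $t$ and vanishes at $t=0$. It never equals $\pm1$, because these are zeros of $f$ at which the sequence would stay. Hence $|u_k|<1$, and $(t,t)$ is safe. By Step 2, every $t\in(\gamma,\hat r)$ is good, which contradicts the definition of $\gamma$. □

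**Remark 2.** The radii $r_0/b$ and $\gamma/b$ are optimal among radii depending only on $b$ and the stated $R$. They exceed $1/(\alpha+\beta+b)$ when $\alpha+\beta>\sqrt3\,b$ and $\alpha+\beta\ge1.58\,b$, respectively. For smaller $\alpha+\beta$, Theorem 1 still gives a strict improvement. Under (A) with $R>1/(2b)$, the best radius valid in all Hilbert spaces lies between $r_0/b$ and $\gamma/b$. We have not determined it.

## 5. Numerical examples

**Example 1.** Let $\max\{\alpha,\beta\}\le b\le\alpha+\beta$, which includes the classical case. Put $c=\alpha+\beta-b$, so that $0\le c\le\min\{\alpha,\beta\}$. Take $D=X=Y=\mathbb R^3$ with the $\ell^1$ norm and standard basis $e_1,e_2,e_3$. Let $\psi(x)$ be the sum of the coordinates of $x$, and define
$$F(x)=x-c\psi(x)x,\qquad[x,y]v=v-c\psi(x)v-c\psi(v)y.$$
Then (H) holds with $x^*=0$ and $R=\infty$.

We now change the divided difference at six pairs. For $\{i,j,l\}=\{1,2,3\}$, set
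$$[\rho_1e_i,\rho_1e_j]=(1-c\rho_1)I+b\rho_1T_l,\qquad T_le_i=T_le_j=e_l,\quad T_le_l=-e_l.$$
This is still a divided difference, because $T_l(e_i-e_j)=0$. Conditions ($h_2$) and ($h_3$) persist, because $\|T_l\|=1$, $c+b=\alpha+\beta$ and $[\rho_1e_i,0]=(1-c\rho_1)I$.

Since $1-(c+b)\rho_1=b\rho_1$, the first identity in (2) gives $S(\rho_1e_i,\rho_1e_j)=\rho_1e_l$. So TSSM can cycle through these three points, and no radius above $\rho_1$ is admissible.

**Example 2.** Let $F(x)=d+Mx+B(x,x)$ on a Hilbert space, where $M$ is bounded and linear and $B\neq0$ is bounded, symmetric and bilinear. Let $x^*$ be a zero with $F'(x^*)$ invertible, and put $b=\|F'(x^*)^{-1}B\|$. The mean value divided difference is $M+B(x+y,\cdot)$, and $b$ is the least constant in ($h_3$). Taking $x=y$ in ($h_2$) shows that $\alpha+\beta\ge2b$.

Thus [1, Theorem 1] gives at most $1/(3b)$ for any choice of constants, while Theorem 2 gives $r_0/b$. For instance, the system
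$$\xi_1+\xi_1^2-\xi_2^2=0,\qquad\xi_2-2\xi_1\xi_2=0$$
in the Euclidean plane has $b=1$ at $x^*=0$. Its guaranteed radius grows from $0.333\ldots$ to $0.366\ldots$

**Example 3.** Let $F(x)=x-x|x|$. Newton's method has the cycle $\pm1/3$, whereas TSSM converges to $0$ from all $x_0,y_0\in[-0.388,0.388]$. Table 1 lists the rational numbers (13), rounded to four decimals.

| $r$ | $A_1$ | $C_1$ | $A_2$ | $C_2$ | $A_3$ | $C_3$ | $A_4$ |
|---|---|---|---|---|---|---|---|
| 0.388 | 0.6721 | 0.1618 | 0.6545 | 0.1442 | 0.4689 | 0.0590 | 0.0586 |
| 0.389 | 0.6816 | 0.1706 | 0.7874 | 0.2682 | | | |

Table 1: The recurrence (13) on both sides of $\gamma$.

The first row satisfies (14) with $N=4$. In the second row $A_1,A_2>\delta$ and $A_2+C_2>1$, so $0.389$ is not good.
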